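# Convergence of Softmax Policy Gradient to Deterministic Nash Policies via Gradient Flow Analysis at Infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

Every Markov potential game has a deterministic Nash policy, and it has been open whether independent policy gradient finds one from most initializations. Existing results of this kind treat normal-form games and exclude payoff ties by a genericity assumption. We answer the question for the gradient flow of tabular softmax policies, with arbitrary ties. From almost every initialization, the policy becomes deterministic at a polynomial rate, except at decision points whose joint behavior then has no effect on the potential. If no deterministic policy leaves a player indifferent among *all* of its actions at a state, the limit is a deterministic Nash policy. It is approached at rate $t^{-1/2+o(1)}$, and this exponent is optimal. Adding one dominated action at each decision point yields the same conclusion in every Markov potential game. In two-player and polymatrix potential games without duplicate actions, the limit is pure with no modification. The equilibria to be excluded lie at infinity in parameter space, where the Hessian vanishes. We prove a saddle-avoidance theorem for this regime by combining a recent non-oscillation theorem with a decomposition of definable sets into almost convex pieces.

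## 1 Introduction

Policy gradient with softmax outputs is a standard way to train decision-making agents. It is often run by several agents at once, each following the gradient of its own return. Markov potential games [LOPP22] are the main model in which such independent learning is understood. They include Markov decision processes, fully cooperative stochastic games, and the potential games of [MS96]. In these games, many variants of policy gradient are known to approach a Nash equilibrium [LOPP22, FMOP22, ZMD+22, CZD22].

Much less is known about which equilibrium is reached. [LOPP22] proved that a deterministic Nash policy always exists, and proposed as an open direction to show that learning selects one from most initial conditions. The question matters because mixed equilibria can be much worse than pure ones [KPT09], and because trained policies are often deployed by rounding them.

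Selection results of this kind are available for normal-form games with generic payoffs [KPT09, MPP15, SMK18]. Genericity rules out ties, which are common: two routes may have equal length, and two plans may both solve a task with a zero-one reward. The assumption cannot simply be dropped from those results. When two best responses tie, multiplicative weights can keep mixing them from every initialization.

We study the plain softmax gradient flow, without regularization or noise, and show that it breaks such ties by itself. Our contributions are as follows.

- **Structure of the limit.** In every Markov potential game, from almost every initialization, some decision points commit to single actions at a polynomial rate. These actions alone determine the potential (Theorem 3.2).
- **Deterministic Nash policies.** The limit is deterministic whenever no decision point is completely indifferent, and the game-independent rate is $t^{-1/2+o(1)}$. Any game can be put in this form by adding dominated actions. Polymatrix games need only the absence of duplicate actions for a pure limit (Theorem 3.3). Examples show that the exponent is optimal and that the exceptions are real (Proposition 3.4).
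- **Saddle avoidance at infinity.** Technically, we prove that almost every gradient trajectory escaping at logarithmic speed has a negative semidefinite normalized Hessian in the limit (Proposition C.2). This holds for general definable objectives with bounded gradient and needs no bound on third derivatives.

### 1.1 Related Work

**Policy gradient in Markov potential games.** [AKLM21, MXSS20] established global convergence of softmax policy gradient for a single agent. For Markov potential games, [LOPP22] analyzed directly parameterized policies and [FMOP22] analyzed natural policy gradient. [ZMD+22, CZD22] obtained Nash guarantees for softmax policies under additional assumptions, such as isolated stationary policies in [ZMD+22]. These results do not say whether the limit is deterministic.

**Selection of pure equilibria.** [KPT09] showed that multiplicative weights in congestion games selects weakly stable equilibria, which are pure for generic costs. [MPP15] proved convergence to pure equilibria in two-player coordination games with distinct entries in each row and column. [SMK18] treated best-response dynamics in almost every potential game. For a single bandit with tied arms, [MDA+24] remark that exact softmax policy gradient avoids mixed limits outside a null set. [VRF26] prove convergence to one-hot outputs in a value-softmax model of attention.

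**Gradient flow analysis.** Avoidance of strict saddles at finite points follows from the center-stable manifold theorem [LPP+19], and our invariant cones are adapted from that theory. [YKWL24] showed that gradient flow on a one-layer transformer keeps several vanishing gradient components at the same order, a property they call *automatic balancing of gradients*. Theorem 3.1 is a property of this type, and we adopt the name. Our proofs use two substantial external results: the non-oscillation theorem of [DJK26], and the Lipschitz cell decomposition of [KP06, Paw08].

In contrast to the selection results above, we allow any number of players and states, and arbitrary ties.

## 2 Problem Setting

**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $e_a$ for a standard basis vector. "Null" and "almost every" refer to Lebesgue measure. "Definable" means definable, with real parameters, in the real exponential field, which is o-minimal [Wil96]. This covers every set or function built from polynomials and $\exp$ by finitely many algebraic operations, inequalities and quantifiers. Derivatives of definable functions are definable.

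### 2.1 Game Model

**Definition 2.1 (Markov potential game).** A stochastic game has finitely many players $i$, states $x$ and actions, a discount factor $\gamma\in[0,1)$, and an initial state distribution $\rho$ of full support. A *decision point* is a pair $s=(i,x)$ at which player $i$ has at least two actions. A policy $\pi$ assigns a distribution $\pi_s$ over these actions to every $s$, so policies form a product of simplices $\Pi$.

Let $J_i(\pi)$ be the expected discounted return of player $i$. The game is a *Markov potential game* if some $\Phi:\Pi\to\mathbb R$ satisfies
$$J_i(\pi_i',\pi_{-i})-J_i(\pi)=\Phi(\pi_i',\pi_{-i})-\Phi(\pi)\qquad\text{for all } i,\ \pi,\ \pi_i'.$$
A policy is *Nash* if no player can increase its return by a unilateral change. Normal-form games are the case of one state and $\gamma=0$.

We write $V_i^\pi(x)$ for the value of state $x$ to player $i$, and $Q_i^\pi(x,a)$ for its value when $i$ first plays $a$.

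**Definition 2.2.**

- A game has *no flat point* if, for every deterministic $\pi$ and every decision point $(i,x)$, the values $Q_i^\pi(x,a)$ are not all equal. Ties among the best actions are allowed.
- The *$k$-padding* of a game adds, at every decision point, $k\ge1$ copies of one existing action. A copy acts like the original, except that each use costs every player one unit of reward.
- A normal-form game is *polymatrix* if each payoff $J_i(a,\cdot)$ is a sum of functions that each depend on at most one opponent. This includes all two-player games and congestion games with affine costs. Actions $a\ne b$ of player $i$ are *duplicates* if $J_i(a,\cdot)\equiv J_i(b,\cdot)$.

### 2.2 Policy Parameterization and Training

Let $D_s\Phi[u]$ be the derivative of $\Phi$ when $\pi_s$ moves in a direction $u$ with $\sum_a u_a=0$. The *advantage* of action $a$ at $s$ is
$$A_{sa}(\pi)=D_s\Phi(\pi)[e_a-\pi_s].$$

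**Training.** The policy is $\pi_s=\mathrm{Softmax}(z_s)$, with logits $z=(z_s)_s\in\mathbb R^d$. Set $F(z)=\Phi(\pi(z))$. When each player follows the gradient of its own return, the logits obey
$$\dot z=\nabla F(z),\qquad\text{that is,}\qquad \dot z_{sa}=\pi_{sa}A_{sa}(\pi). \tag{1}$$
The right side is smooth and bounded, so the flow maps $\varphi_t$ are diffeomorphisms of $\mathbb R^d$. We write $g=\nabla F$ and $H=\nabla^2F$.

The analysis uses only the following property of $\Phi$.

**Assumption 1.** The function $\Phi$ is rational with no pole on $\Pi$. There is a constant $C_0$ such that, on $\Pi$, for every $s$ and every $u$ with $\sum_a u_a=0$,
$$D_s^2\Phi[u,u]\ge -C_0\,|u|\,\big|D_s\Phi[u]\big|.$$

**Remark 2.3.** Every Markov potential game satisfies Assumption 1 (Lemma A.1). So does every multilinear function on a product of simplices. Hence Theorems 3.1 and 3.2 also cover finite-horizon cooperative problems with partial observations and tabular history-dependent policies. They likewise cover the relaxation of a combinatorial objective by independent softmax variables.

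## 3 Main Results

**Challenges.** The usual way to exclude a mixed equilibrium is to show that it is a strict saddle. This fails here for two reasons. First, ties produce continua of mixed equilibria, which can be global maxima of $\Phi$. Second, the logits diverge and the Hessian can tend to zero, so a linearization may be valid only on shrinking neighborhoods of the trajectory.

**Our General Idea.** Softmax gradient flow discards a bad action only at rate $1/t$, which is not integrable. The mass released in this way goes disproportionately to the more likely of two tied actions. We show that this creates a positive Hessian eigenvalue of order $1/t$, which the other players cannot cancel. We then show that such a weak instability suffices to repel almost every trajectory.

The first theorem is preparatory and holds for every initialization.

**Theorem 3.1 (Automatic balancing).** *Under Assumption 1, every solution of (1) has the following properties.*

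1. *The policy converges to some $\pi^*$ with $A_{sa}(\pi^*)\le0$ for all $s,a$. In a Markov potential game, $\pi^*$ is Nash.*
2. *The limit $\kappa=\lim_{t\to\infty}t\dot z(t)$ exists in $\mathbb R^d$, and $\sum_a\kappa_{sa}=0$ for each $s$. With $\kappa_s^*=\max_a\kappa_{sa}$,*
$$\pi_{sa}(t)=t^{\kappa_{sa}-\kappa_s^*+o(1)},\qquad \liminf_{t\to\infty}t\,\pi_{sa}(t)>0.$$
3. *If $A_{sa}(\pi^*)<0$, then $\kappa_{sa}=\kappa_s^*-1$.*

We call an action *suboptimal* if $A_{sa}(\pi^*)<0$. Item 3 says that all suboptimal actions at a decision point receive asymptotically the same gradient, whatever their payoffs.

**Theorem 3.2 (Structure of the limit).** *Under Assumption 1, for almost every initialization, the decision points split into a committed set $\mathcal C$ and an idle set $\mathcal I$ such that:*

1. *Each $s\in\mathcal C$ has an action $a_s$ with $1-\pi_{sa_s}(t)=O(t^{-c})$ for some $c>0$.*
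2. *The function $\Phi$ is constant on the face $\{\pi\in\Pi:\pi_s=e_{a_s}\text{ for all }s\in\mathcal C\}$.*
3. *If $s$ has $k\ge1$ suboptimal actions, then $s\in\mathcal C$ and $1-\pi_{sa_s}(t)\le t^{-k/(k+1)+o(1)}$.*
4. *If $s\in\mathcal I$ and $\pi^*_{sa}>0$, then for every $s'\ne s$ and every action $b$ at $s'$,*
$$D_sD_{s'}\Phi(\pi^*)[e_a-\pi_s^*,\,e_b-\pi_{s'}^*]=0.$$

Items 1 and 2 say that randomness survives only where it is irrelevant to the potential, even under joint changes at all idle points. In a normal-form game, a joint action sampled at time $t$ therefore has potential exactly $\Phi(\pi^*)$ with probability $1-O(t^{-c})$. Item 4 resembles the weak stability of [KPT09], but it applies to all deviations $b$, including those outside the support.

**Theorem 3.3 (Deterministic Nash policies).** *In each case below, the conclusion holds for almost every initialization.*

1. *In a Markov potential game with no flat point, $\pi^*$ is a deterministic Nash policy and $|\pi(t)-\pi^*|\le t^{-1/2+o(1)}$.*
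2. *In the $k$-padding of any Markov potential game, $\pi^*$ is a deterministic Nash policy of the original game and $|\pi(t)-\pi^*|\le t^{-k/(k+1)+o(1)}$.*
3. *In a polymatrix potential game without duplicate actions, $\pi^*$ is a pure Nash equilibrium.*

Item 1 contains the generic case and permits any pattern of ties short of complete indifference. Item 2 removes even that restriction. In a normal-form game, padding is a purely local change, since only a player's own charges enter its gradient.

**Proposition 3.4 (Tightness).**

1. *For every $k\ge1$, the exponent in Theorem 3.2(3) is attained, and the exceptional null set can be nonempty.*
2. *There is a three-player potential game without duplicate actions in which $\pi^*$ is mixed from every initialization.*
3. *There is a two-player potential game with no flat point and no duplicate actions in which natural policy gradient, $\dot z_{sa}=A_{sa}$, has a mixed limit from every initialization.*

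## 4 Proof Outline: Gradient Flow Analysis at Infinity

Complete proofs are in the appendices. We use the following theorem, from a recent preprint whose authors report a Lean formalization.

**Fact 1 ([DJK26, Theorem 1.1]).** *Let $F\in C^1(\mathbb R^d)$ and $S\subseteq\mathbb R^d$ be definable in an o-minimal structure, and let $\dot z=\nabla F(z)$ on an interval. Then $\{t:z(t)\in S\}$ is a finite union of intervals and points. The trajectory may be unbounded.*

### 4.1 Automatic Balancing of Gradients

Fact 1 implies that the policy converges and that each $t\dot z_{sa}$ has a limit, possibly infinite. The identity
$$\frac{d}{dt}e^{-z_{sa}}=-\frac{A_{sa}}{\sum_b e^{z_{sb}}}$$
and the conservation of $\sum_a z_{sa}$ give $|z(t)|=O(\log t)$, so the limit is finite. This fixes the time scale: gradients are $O(1/t)$, and every action keeps probability $\Omega(1/t)$. See Appendix B.

### 4.2 Instability of Ties

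Suppose that two actions at $s$ have $\kappa_{sa},\kappa_{sb}>0$. This happens, for example, if both survive while a third action is suboptimal. In the direction $v=\kappa_{sb}e_a-\kappa_{sa}e_b$, the Hessian satisfies $\liminf t\,v^\top Hv>0$. Since $H$ is symmetric, its other blocks cannot remove the resulting positive eigenvalue.

To exploit this, we compare two trajectories with nearly the same asymptotics. We do not know the Hessian on the segment between them. We instead cut the set where the normalized Hessian is nearly constant into finitely many *almost convex* pieces. By Fact 1, each trajectory eventually stays in one piece. Inside a piece, the two trajectories can be joined by an almost straight path along which the Hessian is known. If they differ in the unstable direction, they separate polynomially, which contradicts logarithmic growth. See Proposition C.2.

### 4.3 Irrelevance of Idle Decision Points

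The idle points are those with $\kappa_s=0$. If they still influenced $\Phi$, their logits would have to approach a fixed hypersurface at a polynomial rate. The flow contracts these directions more slowly than any power of $t$, so a volume comparison shows that only a null set of trajectories can do this. See Proposition C.3.

## 5 Discussion and Future Directions

We showed that softmax gradient flow selects deterministic Nash policies without a genericity assumption, and we identified where randomness can survive. The slow elimination of bad actions, usually seen as a weakness relative to natural policy gradient, is what breaks the ties.

Our results concern exact gradients in continuous time, and the rates are asymptotic, with constants that depend on the game and the initialization. Extending the argument to a positive step size would require a discrete counterpart of Fact 1. It also remains open whether, in a normal-form game with flat points, every pure profile in the support of the limit is itself Nash.

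## A Gradient and Hessian of the Potential

**Lemma A.1.** *The potential of a Markov potential game satisfies Assumption 1. For $s=(i,x)$,*
$$A_{sa}(\pi)=d^\pi(x)\big(Q_i^\pi(x,a)-V_i^\pi(x)\big),\qquad\text{where } d^\pi(x)\ge\rho(x)>0.$$
*In particular, $\pi$ is Nash if all advantages are nonpositive.*

*Proof.* Let $P$ be the transition matrix and $r$ the expected reward vector of player $i$ under $\pi$. With $R=(I-\gamma P)^{-1}$, we have $V_i=Rr$ and $J_i=\rho^\top V_i$. Thus $J_i$ is rational with no pole on $\Pi$. So is $\Phi$, because for a fixed policy $\pi^0$,
$$\Phi(\pi)=\Phi(\pi^0)+\sum_i\big[J_i(\pi_{\le i},\pi^0_{>i})-J_i(\pi_{<i},\pi^0_{\ge i})\big].$$

Move $\pi_s$ in direction $u$. Then $P$ and $r$ change affinely, with $P'=e_xq^\top$, $r'=\beta e_x$ and $\|q\|_1\le\|u\|_1$. Differentiating $V_i=r+\gamma PV_i$ twice gives
$$V_i'=Re_x\,(\beta+\gamma q^\top V_i),\qquad V_i''=2\gamma\,(q^\top Re_x)\,V_i'.$$
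The entries of $R$ lie in $[0,1/(1-\gamma)]$, and $\Phi-J_i$ does not depend on $\pi_s$. Hence
$$|D_s^2\Phi[u,u]|\le\frac{2\gamma}{1-\gamma}\,\|u\|_1\,|D_s\Phi[u]|.$$

For $u=e_a-\pi_s$ we have $\beta+\gamma q^\top V_i=Q_i^\pi(x,a)-V_i^\pi(x)$. This gives the formula, with $d^\pi(x)=\rho^\top Re_x\ge\rho(x)$. Nonpositive advantages are the Bellman optimality conditions for each player against the others. ∎

**Lemma A.2.** *Under Assumption 1 there are constants $C_1,C_2$ such that, for every $v$ supported on the logits of $s$ and every $s'\ne s$,*
$$v^\top Hv\ge\sum_a g_{sa}v_a^2-C_1|v|\,|g_s^\top v|, \tag{2}$$
$$H_{sa,sa}\ge-(C_1+1)|g_{sa}|,\qquad \operatorname{tr}H\ge-C_2|g|, \tag{3}$$
$$H_{sa,s'b}=\pi_{sa}\pi_{s'b}\,D_sD_{s'}\Phi[e_a-\pi_s,\,e_b-\pi_{s'}]. \tag{4}$$

*Proof.* We have $\partial\pi_s/\partial z_{sa}=\pi_{sa}(e_a-\pi_s)$. This gives (4), the formula $g_{sa}=\pi_{sa}A_{sa}$, and $\sum_ag_{sa}=0$.

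Put $\bar v=\pi_s^\top v$. The first and second derivatives of $\pi_s$ along $v$ are
$$u_a=\pi_{sa}(v_a-\bar v),\qquad u_a'=\pi_{sa}\Big[(v_a-\bar v)^2-\sum_b\pi_{sb}(v_b-\bar v)^2\Big].$$
Therefore $D_s\Phi[u]=g_s^\top v$ and
$$v^\top Hv=D_s\Phi[u']+D_s^2\Phi[u,u]=\sum_ag_{sa}v_a^2-2\bar v\,g_s^\top v+D_s^2\Phi[u,u].$$
Since $|\bar v|\le|v|$ and $|u|\le|v|$, inequality (2) holds with $C_1=C_0+2$. Taking $v=e_a$ and summing gives (3). ∎

## B Automatic Balancing of Gradients

**Lemma B.1.** *Let $F$ be a definable $C^2$ function and let $\dot z=\nabla F(z)$ on $[0,\infty)$. For every definable $f:\mathbb R^d\to\mathbb R$, the function $f(z(t))$ has a limit in $[-\infty,\infty]$. So does each coordinate of $t\dot z(t)$.*

*Proof.* By Fact 1, for each real $c$ the inequality $f(z(t))>c$ is eventually always true or eventually always false. This gives the first claim.

Likewise, a coordinate $g_j(z(t))$ is eventually zero, or eventually nonzero with a constant sign. In the second case, $\frac{d}{dt}(1/g_j)=-(Hg)_j/g_j^2$ is a definable function of $z$, so it has a limit. Integrating shows that $1/(tg_j)$ has the same limit. Since the sign is constant, $tg_j$ has a limit in $[-\infty,\infty]$. ∎

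### B.1 Proof of Theorem 3.1

By Lemma B.1, $\pi(t)$ converges to some $\pi^*$. Fix $s$, drop it from the notation, and let $\bar A=1+\max_{a,\pi}|A_a(\pi)|$.

*Logarithmic growth.* The sum $\sum_az_a$ is conserved. Shifting all logits of $s$ by a constant changes neither $\pi$ nor $\dot z$, so assume that the sum is zero. Then $\sum_be^{z_b}\ge1$, and
$$\frac{d}{dt}e^{-z_a}=-\frac{A_a}{\sum_be^{z_b}}\le\bar A.$$
Thus every logit is at least $-\log(C+\bar At)$ for some constant $C$. As the logits sum to zero, $|z_a|=O(\log t)$.

The limit $\kappa_a=\lim t\dot z_a$ from Lemma B.1 is therefore finite, and $z_a/\log t\to\kappa_a$. It follows that $\sum_a\kappa_a=0$ and $\pi_a=t^{\kappa_a-\kappa^*+o(1)}$.

*Lower bound on probabilities.* If all $\kappa_a$ vanish, then $\pi_a=t^{o(1)}$ and there is nothing to prove. Otherwise $\kappa^-=\min_a\kappa_a$ is negative. For large $t$, the least likely action is among those $b$ with $\kappa_b=\kappa^-$. Each of these satisfies
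$$t\pi_b\ge t|\dot z_b|/\bar A\longrightarrow|\kappa^-|/\bar A>0.$$
This proves item 2. It also shows that $\kappa_b\ge\kappa^*-1$ for every $b$.

*Advantages.* Suppose $A_a(\pi^*)\ne0$. Then $t\pi_a\to\kappa_a/A_a(\pi^*)$. This limit is finite, and it is positive by item 2. Hence $\kappa_a=\kappa^*-1$, and $\kappa_a$ has the sign of $A_a(\pi^*)$. By the previous paragraph, $\kappa_a$ is the smallest entry of a vector with sum zero, so it is not positive. Thus $A_a(\pi^*)<0$. Together with Lemma A.1, this proves items 1 and 3. ∎

## C Saddle Avoidance at Infinity

In this appendix, $F$ is any definable $C^2$ function on $\mathbb R^d$ with bounded gradient. Put
$$h(z)=\|H(z)\|+|g(z)|.$$
If a trajectory satisfies $t\dot z\to\kappa\in\mathbb R^d\setminus\{0\}$, then $H/h$ converges along it to a symmetric matrix $B$, by Lemma B.1. We call $(B,\kappa)$ the *type* of the trajectory.

### C.1 Comparing Two Trajectories

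A set is *$\varepsilon$-convex* if any two of its points $y,y'$ are joined by a Lipschitz path $p:[0,1]\to\mathbb R^d$ inside the set with
$$|p'(u)-(y'-y)|\le\varepsilon|y'-y|\qquad\text{for almost every }u.$$

Fix a symmetric $B$, a vector $\kappa\ne0$ and $\varepsilon\in(0,1)$. By Lemma E.1, the open definable set
$$S=\{z:\ h(z)>0,\ \|H(z)/h(z)-B\|<\varepsilon\}$$
is a union of finitely many open definable $\varepsilon$-convex sets $S_j$ and a definable null set $\Sigma$. For an index $j$ and an integer $T\ge1$, the associated *tube* is the set of initializations such that
$$z(t)\in S_j\quad\text{and}\quad|t\dot z(t)-\kappa|\le\varepsilon\qquad\text{for all }t\ge T.$$
Tubes are Borel sets.

Consider a trajectory whose type differs from $(B,\kappa)$ by less than $\varepsilon$ in each component. It eventually stays in $S$. By Fact 1, it eventually stays in one $S_j$ or in $\Sigma$. The second alternative occurs only for initializations in the null set $\bigcup_{T\in\mathbb N}\varphi_T^{-1}(\Sigma)$.

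Any cover of a set of types by open neighborhoods has a countable subcover. We therefore have the following reduction.

> **(R)** Let $E$ be a set of initializations, each of which has a type. Suppose that for each type $(B,\kappa)$ occurring in $E$ there is an $\varepsilon$ such that $E$ meets every associated tube in a null set. Then $E$ is null.

**Lemma C.1.** *Let $z,z'$ be two trajectories from the same tube, and let $\delta=z'-z$. For each $t\ge T$ there is a path $p$ in $S$ from $z(t)$ to $z'(t)$ with $|p'|\le2|\delta|$ such that, with $\bar h=\int_0^1h(p(u))\,du$,*
$$\dot\delta=\bar h\,(B\delta+\xi),\qquad|\xi|\le2\varepsilon|\delta|. \tag{5}$$
*Moreover, $|\dot\delta|\le2\varepsilon/t$.*

*Proof.* Take the path given by $\varepsilon$-convexity. Then $\dot\delta=\int_0^1H(p)p'\,du$. Along the path, $\|H\|\le h$ and $\|H-hB\|\le\varepsilon h$, so
$$|Hp'-hB\delta|\le|H(p'-\delta)|+|(H-hB)\delta|\le2\varepsilon h|\delta|.$$
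Integrating gives (5). The last claim follows from the definition of a tube. ∎

We use (5) only pointwise in $t$, so the choice of path need not be regular in $t$.

### C.2 No Unstable Direction

**Proposition C.2.** *The initializations with a type $(B,\kappa)$ such that $B$ has a positive eigenvalue form a null set.*

*Proof.* We apply (R). Choose $\mu\in(0,\lambda_{\max}(B))$ that is not an eigenvalue of $B$. Choose $\varepsilon$ so that
$$2\varepsilon\le\operatorname{dist}(\mu,\operatorname{spec}B),\qquad4\varepsilon\le\mu,\qquad\varepsilon+8\varepsilon/\mu\le|\kappa|/2.$$
Fix a top eigenvector of $B$. Suppose that two trajectories from one tube have $\delta(T)$ equal to a nonzero multiple of it.

Let $w=(B-\mu I)\delta$ and $q=\delta^\top w$. Then $q(T)>0$, and $|w|\ge2\varepsilon|\delta|\ge|\xi|$. By (5),
$$\dot q=2\bar h\,\big(|w|^2+\mu q+w^\top\xi\big)\ge2\bar h\mu q.$$
So $q$ stays positive, that is, $\delta^\top B\delta>\mu|\delta|^2$ for all $t\ge T$. Consequently,
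$$\frac{2\varepsilon}{t}\ge\frac{d}{dt}|\delta|\ge\bar h(\mu-2\varepsilon)|\delta|\ge\frac\mu2\,\bar h|\delta|. \tag{6}$$

We now bound $\bar h$ from below. For every $u\in[0,1]$, inequality (6) gives
$$|g(p(u))-g(z(t))|\le\int_0^1\|H(p)\|\,|p'|\le2\bar h|\delta|\le\frac{8\varepsilon}{\mu t}.$$
Since $|g(z(t))|\ge(|\kappa|-\varepsilon)/t$, we obtain $h(p(u))\ge|g(p(u))|\ge|\kappa|/(2t)$. Substituting in (6),
$$\frac{2\varepsilon}{t}\ge\frac{d}{dt}|\delta|\ge\frac{\mu|\kappa|}{4t}\,|\delta|.$$
The right inequality forces $|\delta|\to\infty$, while the two together bound $|\delta|$. This is a contradiction.

Thus the image of the tube under $\varphi_T$ meets every line parallel to the chosen eigenvector at most once. It is null by Fubini's theorem, and so is the tube. ∎

### C.3 No Fast Approach to a Hypersurface

An *exponential polynomial* in $y\in\mathbb R^m$ is a polynomial in $e^{y_1},\dots,e^{y_m}$.

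**Proposition C.3.** *Fix a nonempty set $I$ of coordinates, a nonzero exponential polynomial $f$ on $\mathbb R^I$, and $c>0$. The initializations satisfying both of the following conditions form a null set.*

- *The trajectory has a type $(B,\kappa)$ with $B\preceq0$ and $\|B\|<1$, such that $Be_j=0$ and $\kappa_j=0$ for all $j\in I$.*
- *For all large $t$, $|f(z_I(t))|\le t^{-c}$.*

*Proof.* We again apply (R). Let $N=\ker B$, which contains $\mathbb R^I$. Choose $\beta>0$ such that $v^\top Bv\le-\beta|v|^2$ on $N^\perp$. Require $\varepsilon<\beta/4$ and $\varepsilon\le(1-\|B\|)/2$. One more requirement appears at the end.

*Step 1: distances along $N$ shrink slowly.* On $S$ we have
$$|g|=h-\|H\|\ge h/L,\qquad L=\frac{2}{1-\|B\|}.$$
Along the path of Lemma C.1, this gives $\big|\frac{d}{du}g(p(u))\big|\le2L|\delta|\,|g(p(u))|$. By Grönwall's inequality, whenever $|\delta|\le1$,
$$\bar h\le C_3/t,\qquad C_3=Le^{2L}(|\kappa|+1).$$

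Take two trajectories from one tube with $\delta(T)\in N$ and $0<|\delta(T)|\le1/2$. Write $\delta=\delta_0+\delta_1$, with $\delta_0\in N$ and $\delta_1\in N^\perp$. Distinct trajectories never meet, so $\delta\ne0$. By (5),
$$\frac{d}{dt}\big(|\delta_0|^2-|\delta_1|^2\big)\ge2\bar h\,\big(\beta|\delta_1|^2-2\varepsilon|\delta|^2\big).$$
The right side is positive when $|\delta_0|=|\delta_1|$. Hence $|\delta_1|<|\delta_0|$, and so $|\delta|\le2|\delta_0|$, for all $t\ge T$.

Projecting (5) onto $N$ shows that $\frac{d}{dt}|\delta_0|\ge-4C_3\varepsilon|\delta_0|/t$ whenever $|\delta_0|\le1/2$. Therefore
$$|\delta_0(t)|\ge(t/T)^{-4C_3\varepsilon}\,|\delta(T)|\qquad\text{for all }t\ge T. \tag{7}$$

*Step 2: volume comparison.* Enlarging $T$ if needed, consider the Borel subset of the tube on which $|f(z_I(t))|\le t^{-c}$ for all $t\ge T$. Suppose that it has positive measure. By Fubini's theorem, its image under $\varphi_T$ contains a set $E'$ that lies in a translate of $N$, has diameter at most $1/2$, and has positive measure in that translate.

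Let $E_t$ be the orthogonal projection of $\varphi_{t-T}(E')$ onto $N$. By (7), $E'$ is the image of $E_t$ under a map with Lipschitz constant $(t/T)^{4C_3\varepsilon}$. Thus the outer measure of $E_t$ in $N$ is $\Omega(t^{-4C_3d\varepsilon})$.

On the other hand, all trajectories through $E'$ satisfy
$$|z(t)-\kappa\log t|\le R_t,\qquad R_t=\varepsilon\log t+O(1),$$
uniformly. Since $\kappa_I=0$ and $\mathbb R^I\subseteq N$, the set $E_t$ lies in the product of
$$\{y\in\mathbb R^I:\ |y|\le R_t,\ |f(y)|\le t^{-c}\}$$
and a ball of radius $R_t$ in the orthogonal complement of $\mathbb R^I$ in $N$. By Lemma E.2, this product has measure $O(t^{2d\varepsilon-c\alpha}\log^dt)$, where $\alpha>0$ depends only on $f$. The two bounds contradict each other if $(4C_3+2)d\varepsilon<c\alpha$. ∎

## D Proofs of the Main Results

Throughout, $\Phi$ satisfies Assumption 1. For a given trajectory, define
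$$\mathcal I=\{s:\kappa_s=0\},\qquad\mathcal C=\{s:\kappa_s\ne0\},$$
where $\kappa_s=(\kappa_{sa})_a$. Let $I$ be the set of logit coordinates belonging to $\mathcal I$.

**Lemma D.1.** *Suppose that each $s\in\mathcal C$ has an action $a_s$ with $1-\pi_{sa_s}=O(t^{-c_0})$, where $c_0\in(0,1]$. Suppose that $\Phi$ is not constant on the face obtained by fixing these actions. Then there is a nonzero exponential polynomial $f$, depending only on the face, such that $|f(z_I(t))|\le t^{-c_0/2}$ for large $t$.*

*Proof.* Let $F_0(z_I)$ be the restriction of $\Phi$ to the face, written in logits. It is a nonconstant rational function of the exponentials of $z_I$. Hence some partial derivative equals $f/f_1$, for exponential polynomials $f\ne0$ and $f_1$.

The advantages are Lipschitz on $\Pi$, so
$$\nabla F_0(z_I(t))=g_I(z(t))+O(t^{-c_0})=O(t^{-c_0}).$$
Since $z_I=o(\log t)$, we also have $|f_1(z_I(t))|\le t^{o(1)}$. Multiplying these bounds gives the claim. ∎

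**Lemma D.2.** *If $\Phi$ is not constant on $\Pi$, then $\kappa\ne0$ for almost every initialization.*

*Proof.* If $\kappa=0$, Lemma D.1 applies to the whole of $\Pi$ with $c_0=1$, and gives a fixed $f$. Fix $\varepsilon>0$. The initializations with $\kappa=0$ are covered by countably many bounded Borel sets $E$, on each of which there is a $T$ with
$$|t\dot z|\le\varepsilon\quad\text{and}\quad|f(z(t))|\le t^{-1/2}\qquad\text{for all }t\ge T.$$
By Liouville's formula and (3),
$$\operatorname{vol}(\varphi_tE)\ge(t/T)^{-C_2\varepsilon}\operatorname{vol}(\varphi_TE).$$
Also, $|z(t)|\le\varepsilon\log t+O(1)$ uniformly on $E$. Lemma E.2 then gives $\operatorname{vol}(\varphi_tE)=O(t^{2d\varepsilon-\alpha/2})$. If $(C_2+2d)\varepsilon<\alpha/2$, each $E$ is null. ∎

### D.1 Proof of Theorem 3.2

If $\Phi$ is constant, every decision point is idle and the claims are immediate. Assume otherwise. Discard the null sets of Lemma D.2 and Proposition C.2. Also discard those of Proposition C.3, for all rational $c>0$ and for the finitely many pairs $(I,f)$ supplied by Lemma D.1.

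*The limiting Hessian.* A remaining trajectory has a type $(B,\kappa)$ with $B\preceq0$. Since $|g|/h\to1-\|B\|$, inequality (3) gives
$$\|B\|\le-\operatorname{tr}B\le C_2(1-\|B\|).$$
Hence $\|B\|<1$, and
$$tH(z(t))\longrightarrow H_\infty:=\frac{|\kappa|}{1-\|B\|}\,B\preceq0.$$
For $j\in I$, inequality (3) gives $(H_\infty)_{jj}\ge0$. A negative semidefinite matrix with a nonnegative diagonal entry vanishes on that column, so
$$H_\infty e_j=Be_j=0\qquad\text{for all }j\in I. \tag{8}$$

*Item 1.* Let $s\in\mathcal C$. The vector $\kappa_s$ is nonzero and sums to zero, so it has a positive entry. Suppose that it has two, $\kappa_{sa}$ and $\kappa_{sb}$. The vector $v=\kappa_{sb}e_a-\kappa_{sa}e_b$ satisfies $\kappa_s^\top v=0$. Multiplying (2) by $t$ and passing to the limit gives
$$v^\top H_\infty v\ge\kappa_{sa}\kappa_{sb}^2+\kappa_{sb}\kappa_{sa}^2>0,$$
a contradiction. So exactly one action $a_s$ has a positive entry, and that entry is $\kappa_s^*$. By Theorem 3.1(2),
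$$1-\pi_{sa_s}(t)\le t^{-\kappa_s^*+o(1)}. \tag{9}$$

*Item 2.* Suppose that $\Phi$ is not constant on the face. Then $I$ is nonempty, and Lemma D.1 applies by item 1. Together with (8), this places the initialization in one of the null sets of Proposition C.3, which we discarded.

*Item 3.* By Theorem 3.1(3), each of the $k$ suboptimal actions has $\kappa_{sa}=\kappa_s^*-1$. In particular $\kappa_s\ne0$, so $s\in\mathcal C$. All entries other than $\kappa_s^*$ are nonpositive, so
$$0=\sum_a\kappa_{sa}\le\kappa_s^*+k(\kappa_s^*-1).$$
Thus $\kappa_s^*\ge k/(k+1)$, and (9) gives the rate.

*Item 4.* By (4) and (8),
$$\pi_{sa}\cdot(t\pi_{s'b})\cdot D_sD_{s'}\Phi[e_a-\pi_s,\,e_b-\pi_{s'}]\longrightarrow0.$$
The first factor has a positive limit by hypothesis. The second is bounded away from zero by Theorem 3.1(2). Hence the third tends to zero. ∎

### D.2 Proof of Theorem 3.3

In all three cases, $\pi^*$ is Nash by Theorem 3.1.

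*Item 1.* Suppose that some $s$ is idle. Extend the committed actions to any deterministic policy. By Theorem 3.2(2), all advantages at $s$ vanish under that policy. By Lemma A.1, all $Q$-values at $s$ are then equal, contrary to the hypothesis.

So every decision point is committed, and $\pi^*$ is deterministic. Applying the hypothesis to $\pi^*$ shows that every decision point has a suboptimal action. Theorem 3.2(3) gives the rate.

*Item 2.* Let $m(\pi)$ be the policy obtained by merging each copy with its original. Let $K(\pi)$ be the expected discounted number of uses of copies. The returns in the padded game are $J_i\circ m-K$, so it is a Markov potential game with potential $\Phi\circ m-K$.

The $Q$-value of a copy is exactly one less than that of its original. Hence the padded game has no flat point, and all $k$ copies are suboptimal at $\pi^*$. By item 1 and Theorem 3.2(3), $\pi^*$ is deterministic and is approached at the stated rate. It uses no copy, so it is also a Nash policy of the original game.

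*Item 3.* Suppose that $\pi^*$ gives positive probability to two actions $a\ne a'$ of player $i$. Then $i$ is idle. Put
$$w(\pi_{-i})=J_i(a,\pi_{-i})-J_i(a',\pi_{-i})=D_i\Phi[e_a-e_{a'}].$$
Since $\pi^*$ is Nash, $w(\pi^*_{-i})=0$. Subtracting the identities of Theorem 3.2(4) for $a$ and $a'$ gives
$$D_jw(\pi^*_{-i})[e_b-\pi_j^*]=0$$
for every opponent $j$ and every action $b$. In a polymatrix game, $w$ is jointly affine in $\pi_{-i}$. Therefore $w\equiv0$, and $a,a'$ are duplicates. ∎

### D.3 Proof of Proposition 3.4

*Item 1.* Take one player with payoffs $(1,1,0,\dots,0)$, where there are $k$ zeros. The first two actions always have nonnegative advantage, so $\kappa_1,\kappa_2\ge0$. For almost every initialization exactly one entry of $\kappa$ is positive, as shown in Appendix D.1, so the other of these two is zero.

The remaining $k$ actions are suboptimal, so $\kappa^*+k(\kappa^*-1)=0$. The losing optimal action therefore has probability $t^{-k/(k+1)+o(1)}$. If instead $z_1(0)=z_2(0)$, symmetry keeps the two optimal actions equally likely forever.

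*Item 2.* Give three players actions $a_i\in\{0,1\}$ and the common payoff $-a_2-a_3-a_1a_2a_3$. There are no duplicates. Action $1$ is strictly dominated for players 2 and 3, so by Theorem 3.1 each plays it with probability $t^{-1+o(1)}$. The advantages of player 1 are then at most $t^{-2+o(1)}$ in absolute value. Its logits converge, and its limit is mixed.

*Item 3.* Take the common payoff matrix
$$\begin{pmatrix}3&2\\3&1\\1&0\end{pmatrix}.$$
It has no flat point and no duplicates. The first column beats the second by at least $1$, so under $\dot z_{sa}=A_{sa}$ the probability $q(t)$ of the second column is $O(e^{-t})$. For the row player,
$$\frac{d}{dt}(z_1-z_2)=q(t),\qquad\frac{d}{dt}(z_1-z_3)=2.$$
Thus $z_1-z_2$ converges and the probability of the third row tends to zero. The limit mixes the first two rows. ∎

## E Auxiliary Results

We use the following form of the Lipschitz cell decomposition.

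**Fact 2 ([Paw08]; see also [KP06]).** *Let $d\ge2$. Every open definable subset of $\mathbb R^d$ is the union of a definable nowhere dense, hence null, set and finitely many sets that each have, after a permutation of coordinates, the form*
$$\{(x,y):\ x\in G,\ f_1(x)<y<f_2(x)\}.$$
*Here $G\subseteq\mathbb R^{d-1}$ is open and definable, and $f_1<f_2$. Each $f_i$ is either identically infinite or a definable $C^1$ function with bounded gradient.*

The decomposition is commonly used to find short paths [KP06]. We need paths whose velocity is nearly constant almost everywhere.

**Lemma E.1 (Almost convex pieces).** *For every $\varepsilon\in(0,1)$, every open definable set $S\subseteq\mathbb R^d$ is the union of finitely many open definable $\varepsilon$-convex sets and a definable null set.*

*Proof.* We use induction on $d$. For $d=1$, the set $S$ is a finite union of intervals. For $d\ge2$, we may assume that $S$ has the form in Fact 2, with $|\nabla f_i|\le M$. Infinite $f_i$ impose no constraint and are ignored below. Put $\varepsilon'=\varepsilon/(2M+5)$.

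Cover $G$ by finitely many open definable sets on which each $\nabla f_i$ is within $\varepsilon'$ of a constant vector of norm at most $M$. By induction, up to a definable null set, we may take these sets to be $\varepsilon'$-convex. The part of $S$ above a null set is null. It therefore suffices to show that $S$ is $\varepsilon$-convex when $G$ is one of these sets.

Let $(x_0,y_0)$ and $(x_1,y_1)$ be points of $S$. Join $x_0$ to $x_1$ by a path $x(u)$ given by the $\varepsilon'$-convexity of $G$. For each $i$, the derivative of $f_i\circ x$ is almost everywhere within
$$\sigma=(M+2)\,\varepsilon'\,|x_1-x_0|$$
of a constant.

Let $\ell(u)=y_0+u(y_1-y_0)$. Choose $\tau>0$ so small that the interval $[f_1(x(u))+\tau,\ f_2(x(u))-\tau]$ is nonempty for all $u\in[0,1]$ and contains $\ell(u)$ at $u=0$ and $u=1$. Let $y(u)$ be the point of this interval nearest to $\ell(u)$. Then $(x(u),y(u))$ is a Lipschitz path in $S$ with the required endpoints.

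Suppose that $\ell-f_1\circ x-\tau$ is negative somewhere. It is nonnegative at both endpoints, so its derivative takes both signs on sets of positive measure. Since that derivative stays within $\sigma$ of a constant, $|(f_1\circ x)'-\ell'|\le2\sigma$ almost everywhere. The same argument applies to $f_2$ if $\ell$ crosses the upper bound.

In every case $|y'-\ell'|\le2\sigma$ almost everywhere. The velocity of the path therefore differs from the chord by at most $\varepsilon'|x_1-x_0|+2\sigma=\varepsilon|x_1-x_0|$. ∎

**Lemma E.2 (Sublevel sets).** *Let $f$ be a nonzero exponential polynomial on $\mathbb R^m$. There are $C,\alpha>0$ such that, for all $R\ge0$ and all sufficiently small $\eta>0$,*
$$\operatorname{vol}\{y:\ |y|\le R,\ |f(y)|\le\eta\}\le Ce^{2mR}\eta^\alpha.$$

*Proof.* Write $f(y)=\tilde f(w)$, where $w_j=e^{y_j}$ and $\tilde f$ is a polynomial of degree $n$. If $n=0$, the set is empty for small $\eta$. Assume $n\ge1$.

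The map $y\mapsto w$ sends the ball $|y|\le R$ injectively into the ball $|w|\le\sqrt m\,e^R$, with Jacobian at least $e^{-mR}$. Choose a unit vector at which the top-degree part of $\tilde f$ has a value $b\ne0$. On every line in that direction, $\tilde f$ is a polynomial of degree $n$ with leading coefficient $b$.

On such a line, $|\tilde f|\le\eta$ only within distance $(\eta/|b|)^{1/n}$ of one of the $n$ complex roots. This set has length at most $2n(\eta/|b|)^{1/n}$. Fubini's theorem and the change of variables give the bound, with $\alpha=1/n$. ∎
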